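# Learning approximate equilibrium from the last three periods in large games and discretized concave games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Best-reply learning with a bias towards recent choices is known to settle in a minimal prep set, which may be the whole strategy space. We show that a variant of this process finds an approximate Nash equilibrium in broad classes of games. Players choose ε-best replies to random averages of recent play. They routinely take the most recently used such reply, but a player who has had to change her action may temporarily lose this bias. If beliefs draw on the last three periods, play almost surely comes to rest at a pure ε-equilibrium in every game where each player has sufficiently little influence on the others. This includes every finite game played by large enough populations. The same holds in every concave game played on a sufficiently fine grid. No potential, acyclicity or genericity is assumed. In both classes the result fails with two periods. The proof uses the Lefschetz fixed point theorem to locate an equilibrium among the profiles that best replies can reach.

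*JEL classification:* C72, C73, D83

*Keywords:* learning, recency bias, bounded memory, prep sets, large games, concave games.

## 1. Introduction

One of the oldest justifications of Nash equilibrium is that people arrive at it by responding well to what they have recently seen. This justification has proved hard to sustain. Best replies can cycle (Shapley, 1964), and the difficulty extends to a large class of uncoupled dynamics (Hart and Mas-Colell, 2003). Convergence theorems for best-reply learning therefore tend to assume that suitable paths to equilibrium exist, as in the weakly acyclic games of Young (1993), or to settle for a set-valued prediction. Hurkens (1995) obtains minimal curb sets (Basu and Weibull, 1991) when players may choose any best reply. Kets and Voorneveld (2005) obtain minimal prep sets (Voorneveld, 2004) when they choose the most recently used one, and ask where other biases would lead. Both theorems use a memory that grows with the game. In a game such as matching pennies, neither excludes any action.

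This paper shows that a bias lying between these two rules leads to approximate equilibrium, and that three periods of observations are enough. A player in our model always chooses an ε-best reply to an average of recent action profiles. Normally she takes the one she used most recently. When this forces her to change her action, she may become attentive for a while, and then she can choose any ε-best reply. The probability of such a spell may be as small as one likes.

Our main result is that play almost surely stops at a pure ε-equilibrium, provided approximate best replies can be selected so that their effect on payoffs is nearly continuous. This is the property that allows existence to be proved by Brouwer's theorem. It holds in large games, where one player has little effect on any other. In particular, it holds throughout the range in which Azrieli and Shmaya (2013, Thm. 2.5), following Kalai (2004), prove that a pure ε-equilibrium exists. These games need not be anonymous, and all players may have different payoffs. The property also holds in concave games on fine grids. The required memory does not depend on the number of players, the number of actions, the payoffs or ε. It is exactly three: with two periods, there are games in both classes where, from some initial history, no way of choosing among ε-best replies ever reaches an ε-equilibrium.

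Other processes are known to find equilibria in general games by random search. Players draw new actions, hypotheses or mixed strategies from the entire space (Foster and Young, 2003, 2006; Hart and Mas-Colell, 2006; Young, 2009). With such search, Hart and Mas-Colell need only two periods of recall to find a pure equilibrium whenever one exists. Our players never try an action unless it is nearly optimal against recent play. The main task is thus to show that an equilibrium can be reached at all.

Two papers come closest to ours. In Foster and Hart (2018), players choose approximate best replies to a shared, smoothly calibrated forecast, and play is an approximate equilibrium in most periods, also in games with convex action sets. The forecasting procedure is specially constructed, and its recall depends on the precision and on the size of the game. Block et al. (2019) study populations that learn from social comparisons. When agents observe which actions did well, aggregate play comes close to equilibrium in generic games if memory is long enough, whereas their result for short memory requires acyclicity. Our processes differ from theirs, and neither result is a special case of ours. What we add is convergence under a memory bound that is the same for all games in the classes above and cannot be lowered.

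Section 2 introduces the class of games and Section 3 the process. Section 4 states the results and outlines the argument. Section 5 examines the assumptions and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

A ***game*** $G$ has players $N=\{1,\dots,n\}$, finite action sets $A_i$, and payoff functions $u_i$ on $A=\times_{i\in N}A_i$. Let $M=\sum_i|A_i|$. The ***payoff vector*** of a profile $a\in A$ lists what every action would earn against it:

$$U(a)=\big(u_i(b,a_{-i})\big)_{i\in N,\,b\in A_i}\in\mathbb R^M .$$

We extend $U$ to mixed profiles by taking expectations. Let $K$ be the convex hull of $\{U(a):a\in A\}$, and let $\|\cdot\|$ be the maximum norm. For $z\in K$ and $\varepsilon\ge0$, put

$$BR_i^\varepsilon(z)=\{b\in A_i: z_i(b)\ge \max_{c\in A_i}z_i(c)-\varepsilon\},\qquad BR^\varepsilon(z)=\times_{i\in N}BR_i^\varepsilon(z).$$

It follows directly that

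$$BR^\delta(z)\subseteq BR^{\,\delta+2\|z-z'\|}(z')\quad\text{for all }z,z'\in K. \tag{1}$$

A profile $a\in A$ is an ***ε-equilibrium*** if $a\in BR^\varepsilon(U(a))$. A ***reduced game*** of $G$ is the game among a nonempty set $S\subseteq N$ of players that results from fixing the actions of the others. The game $G$ itself is one of its reduced games.

**Definition 2.1** Let $\delta>0$. A ***δ-selection*** of a game consists of a map $r:K\to A$ and a continuous map $f:K\to K$ with

$$r(z)\in BR^\delta(z)\quad\text{and}\quad\|U(r(z))-f(z)\|\le\delta\qquad\text{for all }z\in K. \tag{2}$$

A game is ***δ-continuous*** if each of its reduced games has a δ-selection.

If $z$ is a fixed point of $f$, then $r(z)$ is a $3\delta$-equilibrium by (1). The maps $r$ and $f$ are tools for the analyst and play no part in the players' behavior.

Three familiar classes of games satisfy the definition. A game is ***λ-Lipschitz***, for $\lambda>0$, if a change in one player's action changes no other player's payoff by more than $\lambda$. It is ***anonymous*** if all players have the same action set and each player's payoff depends only on her own action and on the number of opponents choosing each action.

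A ***concave game*** has compact convex Euclidean action sets $X_i$ and continuous payoffs $u_i$ that are concave in the player's own action. Finite sets $A_i\subseteq X_i$ form an ***η-fine grid*** if there are rounding maps $X_i\to A_i$ such that rounding any set of coordinates of any profile changes no payoff by more than $\eta$. Such grids exist for all $\eta>0$ by uniform continuity. An ε-equilibrium on the grid is an $(\varepsilon+\eta)$-equilibrium of the concave game.

**Proposition 2.2**

*(a) A λ-Lipschitz game is δ-continuous for $\delta=\lambda\sqrt{(n/2)\ln(2M)}$.*

*(b) An anonymous λ-Lipschitz game with $m$ actions is $3m\lambda$-continuous.*

*(c) The restriction of a concave game to an η-fine grid is $3\eta$-continuous.*

**Example 2.3** Take any finite game with $R$ players, $m$ actions in total, and payoffs in $[0,1]$. In its ***$k$-fold replica***, each player is replaced by a population of $k$ individuals. Each individual earns the expected payoff of her action against the action frequencies of the other populations. The replica is $(1/k)$-Lipschitz, so it is δ-continuous for $\delta=\sqrt{R\ln(2mk)/(2k)}$. This tends to zero as $k$ grows. At an ε-equilibrium of the replica, the frequencies form a mixed ε-equilibrium of the original game. $\triangleleft$

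## 3. Adaptive play

### 3.1. State space

Fix a game, a tolerance $\varepsilon\ge0$, a memory length $T\in\mathbb N$ and a number $q\in[0,1]$. A ***state*** specifies:

(i) the last $T$ profiles $a^1,\dots,a^T$, where $a^k$ was played $k$ periods ago;

(ii) for each player $i$, a ranking of $A_i$ with $a_i^1$ on top, which records how recently she used her actions;

(iii) for each player, whether she is ***routine*** or ***attentive***.

The state space is finite, and the initial state is arbitrary.

### 3.2. Transition probabilities

Each period unfolds as follows. All random draws are independent.

**P1** Each attentive player turns routine with probability $q$.

**P2** Each player $i$ draws weights $(w_1,\dots,w_T)$ from a fixed distribution with full support on the unit simplex. She believes that her opponents will play $a^k_{-i}$ with probability $w_k$. Her ***acceptable*** actions are the ε-best replies to this belief, that is, the elements of $BR_i^\varepsilon(\sum_k w_kU(a^k))$.

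**P3** A routine player chooses her highest-ranked acceptable action. An attentive player chooses an acceptable action uniformly at random. The chosen action moves to the top of her ranking.

**P4** A routine player whose action differs from her previous one becomes attentive.

No player needs to know the payoffs of another. The use of two modes is reminiscent of the moods in Young (2009), but here both modes produce approximate best replies.

With $\varepsilon=0$ and $q=1$, the choice rule is that of Kets and Voorneveld (2005). With $\varepsilon=0$, $q=0$ and everybody attentive, it is that of Hurkens (1995). In two-player games the possible beliefs are also the same as theirs. With more players, Kets and Voorneveld mix independently across opponents; see Section 5.1.

A state is ***settled*** if all players are routine and $a^1=\dots=a^T$ is an ε-equilibrium. In such a state every player finds her last action acceptable and repeats it, so the state is absorbing.

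## 4. Convergence and steps towards the proof

**Theorem 4.1** *Let $G$ be δ-continuous, and let $\varepsilon>3\delta$, $0<q<1$ and $T\ge3$. From every initial state, the process reaches a settled state with probability one. In particular, a single ε-equilibrium is played from some period on.*

Together with Proposition 2.2, this gives:

**Corollary 4.2** *Let $\varepsilon>0$, $0<q<1$ and $T\ge3$. Play almost surely comes to rest at an ε-equilibrium in*

*(a) every λ-Lipschitz game with $\varepsilon>3\lambda\sqrt{(n/2)\ln(2M)}$, and hence all sufficiently large replicas of any finite game;*

*(b) every anonymous λ-Lipschitz game with $m$ actions and $\varepsilon>9m\lambda$;*

*(c) every concave game played on an η-fine grid with $\varepsilon>9\eta$.*

Azrieli and Shmaya (2013, Thm. 2.5) prove that a λ-Lipschitz game with at most $m$ actions per player has a pure ε-equilibrium if $\varepsilon\ge\lambda\sqrt{8n\ln(2mn)}$. Their inequality implies the one in (a).

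The memory bound cannot be lowered, whatever bias the players have and however their choices are correlated.

**Theorem 4.3** *Let $0<\varepsilon\le1/500$. There are a replica of a two-player game and a two-player concave game on a grid, both δ-continuous for some $\delta<\varepsilon/3$, with the following property. From a suitable constant initial history, if each player always chooses an ε-best reply to some weighted average of the last two profiles, then no ε-equilibrium is ever played.*

The proof of Theorem 4.1 has four steps. The first two set the bias aside and ask which profiles approximate best replies can reach.

**Step 1:** The beliefs that can be reached, up to a small error, include a star-shaped set $Z$ that is mapped into itself by both $f^p$ and $f^{p+1}$, for some $p$.

Iterated best replies lead to a cycle, say of length $p$. Players who respond to what happened two periods ago can run two threads of play in alternation. One thread follows the cycle, and the other follows $f$. Whenever the first thread is back at its starting point, the players may average the two threads. This makes $Z$ star-shaped. The third period of memory allows the second thread to take an extra step while the first one waits. During one turn of the cycle, the second thread can therefore take either $p$ or $p+1$ steps.

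**Step 2:** The set $Z$ contains a fixed point of $f$, so an ε-equilibrium can be reached.

Brouwer's theorem does not apply, as $Z$ need be neither convex nor invariant under $f$. However, $p$ and $p+1$ are coprime, so all high iterates of $f$ map $Z$ into itself. We use this to construct an invariant polyhedron on which some iterate of $f$ is homotopic to a constant. The Lefschetz theorem then gives a fixed point of $f$ itself.

**Step 3:** From every state, a settled state is reached with positive probability.

Routine players may refuse to follow the path of Step 2. We therefore first move to a state with as many attentive players as possible. While these stay attentive, the others cannot change their actions. Step 2 then applies to the reduced game among the attentive players.

**Step 4:** As the state space is finite and settled states are absorbing, positive probability becomes probability one.

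Step 1 also explains Theorem 4.3. With two periods of memory, a later choice can never rest on older information than an earlier choice did. One thread cannot overtake another, and play can remain bunched on a short arc of a cycle forever.

## 5. Discussion of assumptions

### 5.1. Other beliefs

In Lipschitz games, players do not need to form averages.

**Proposition 5.1** *Let $G$ be λ-Lipschitz, and let $\varepsilon>\lambda\sqrt{2n\ln(2M)}$, $0<q<1$ and $T\ge3$. In P2, let each player $i$ instead draw her belief from any state-dependent distribution such that*

*(i) her belief is always supported on actions that her opponents used in the last $T$ periods;*

*(ii) for $k=1,2,3$, every neighborhood of the point mass on $a^k_{-i}$ has positive probability.*

*Then the process reaches a settled state with probability one.*

This covers beliefs drawn with full support from the independent mixtures of Kets and Voorneveld (2005). It also covers a player who recalls one of the last three profiles at random and responds to it alone. For the latter rule, the replica in Theorem 4.3 shows that two periods would not do.

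### 5.2. The strength of the bias

Theorem 4.1 holds for every $q$ strictly between zero and one. It fails at both endpoints, for every memory length.

**Example 5.2** Let $0<\varepsilon<1$. Consider the zero-sum game with actions $L$ and $R$ in which player 1 earns $\sqrt2$ at $(L,L)$, earns $1$ at $(R,R)$, and earns $0$ otherwise. Its only equilibrium has irrational probabilities.

First let $q=0$, and let everybody in a replica be attentive. In every state there is a positive probability that all members of each population choose the same action. No such profile is an ε-equilibrium. Hence play almost surely fails to be an ε-equilibrium infinitely often.

Next let $q=1$. Add actions $L'$ and $R'$ that affect the opponent like $L$ and $R$, but pay their user ε more. Start a replica with these two actions ranked last. The better of $L$ and $R$ is always acceptable, so $L'$ and $R'$ are never used. A profile that uses only $L$ and $R$ is an ε-equilibrium only if its frequencies form an exact equilibrium of the original game. This is impossible, since frequencies are rational. $\triangleleft$

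The details of the bias matter little. The proof uses the ranking only to ensure that a routine player repeats her last action when it is acceptable. It uses uniform choice only to ensure that an attentive player picks each acceptable action with positive probability.

### 5.3. The assumption on the game

Existence of a pure equilibrium cannot replace δ-continuity. Extend matching pennies, with payoffs $\pm1$, by a third action that earns $2$ against itself and $-2$ otherwise. Let the original actions earn $-2$ against it. The new game has a strict equilibrium. Yet for $\varepsilon<1$, players who have only seen the original actions never find the new one acceptable.

## 6. Concluding remarks

In large games and in finely discretized concave games, a recency bias that is occasionally suspended sharpens the prediction of best-reply learning from a set of actions to an approximate equilibrium. Three periods of observed play are necessary and sufficient for this to hold throughout these classes. Three questions remain:

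- How long does convergence take? We give no rate, and our paths may be very long and very unlikely.
- Which equilibria are selected when players make rare mistakes? Without mistakes, every ε-equilibrium corresponds to an absorbing state.
- Would two periods suffice in Lipschitz games if players could weight the periods differently for different opponents? Theorem 4.3 does not cover such beliefs.

## Appendix A Proof of Theorem 4.1

Fix $\varepsilon'$ with $3\delta<\varepsilon'<\varepsilon$. A ***path*** from $b^0$ is a finite sequence of profiles $b^0,\dots,b^L$, listed in chronological order, such that for each $t\ge1$,

$$b^t\in BR^{\varepsilon'}(z)\quad\text{for some } z\in\operatorname{conv}\{U(b^s):\max\{0,t-3\}\le s<t\}.$$

Steps 1 and 2 establish the following lemma.

**Lemma A.1** *In a game with a δ-selection, there is a path from every profile to an $\varepsilon'$-equilibrium.*

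### A.1 Proof of Step 1

Fix a δ-selection $(r,f)$ and a profile $b^0$. All paths in this subsection start at $b^0$. Let $\gamma=(\varepsilon'-3\delta)/2$, and for $X\subseteq K$ define

$$\Phi(X)=\{y\in K:\|y-f(x)\|\le\gamma\text{ for some }x\in X\}. \tag{3}$$

Say that a profile $a$ ***tracks*** $x\in K$ if $\|U(a)-x\|\le\delta+\gamma$. By (1) and (2),

$$r(z)\text{ tracks every point of }\Phi(\{z\}), \tag{4}$$

$$r(z)\in BR^{\varepsilon'}(z')\text{ whenever }\|z-z'\|\le\delta+\gamma. \tag{5}$$

Starting from $b^0$, let all players repeatedly choose exact best replies to the previous profile. Since $A$ is finite, this path runs into a cycle $v^0,v^1,\dots,v^p=v^0$, with $p\ge1$ and $v^k\in BR^0(U(v^{k-1}))$.

Let $Y$ be the set of $x\in K$ for which some path ends with two profiles $a,v^0$ such that $a$ tracks $x$. It contains $U(v^{p-1})$, so it is nonempty. Define

$$Z=\{(1-s)x+sU(v^0):x\in Y,\ s\in[0,1]\}.$$

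Then $Y\subseteq Z$, and $Z$ is star-shaped with center $U(v^0)$.

**Lemma A.2** *For each $z\in Z$, some path ends with $r(z)$. Moreover, $\Phi^p(Z)\subseteq Z$ and $\Phi^{p+1}(Z)\subseteq Z$.*

**Proof.** Let $z_0=(1-s)x+sU(v^0)$ with $x\in Y$. Take a path ending with $a,v^0$, where $a$ tracks $x$. The point $(1-s)U(a)+sU(v^0)$ is within $\delta+\gamma$ of $z_0$. By (5), the path can be extended by $r(z_0)$. This proves the first claim.

Now choose any points $z_k\in\Phi(\{z_{k-1}\})$ for $k=1,\dots,p+1$, and put $c^k=r(z_{k-1})$. By (4), $c^k$ tracks $z_k$. By (5), $c^{k+1}\in BR^{\varepsilon'}(U(c^k))$ for $k\le p$. Consider the two continuations

$$\dots,a,v^0,\ c^1,v^1,\ c^2,v^2,\ \dots,\ c^p,v^p, \tag{6}$$

$$\dots,a,v^0,\ c^1,c^2,v^1,\ c^3,v^2,\ \dots,\ c^{p+1},v^p. \tag{7}$$

We have seen that $c^1$ is a permitted extension. In (6), every later profile is an $\varepsilon'$-best reply to the profile two places before it. The same is true in (7), with two exceptions: $c^2$ replies to the profile one place before it, and $v^1$ replies to the profile three places before it. So both sequences are paths. Since $v^p=v^0$, they show that $z_p\in Y$ and $z_{p+1}\in Y$. $\square$

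### A.2 Proof of Step 2

We use the Lefschetz fixed point theorem (Hatcher, 2002, Thm. 2C.3): a continuous self-map of a finite polyhedron has a fixed point if its Lefschetz number, the alternating sum of its traces on rational homology, is nonzero. Deducing a fixed point from the behavior of high iterates is the method of asymptotic fixed point theory (Browder, 1959). The next lemma adapts that method to our setting.

**Lemma A.3** *Let $K$ be a polytope, let $f:K\to K$ be continuous, let $\gamma>0$, and define $\Phi$ by (3). Let $Z\subseteq K$ be star-shaped with center $o\in Z$. If $\Phi^p(Z)\subseteq Z$ and $\Phi^{p+1}(Z)\subseteq Z$ for some $p\ge1$, then $f$ has a fixed point in $Z$.*

**Proof.** Put $J=p^2$. Any integer $k\ge J$ can be written as $k=jp+l$ with $0\le l<p\le j$, and then $k=(j-l)p+l(p+1)$. As $\Phi$ preserves inclusions, $\Phi^k(Z)\subseteq Z$ for all $k\ge J$.

Let $W=\bigcup_{k\ge0}\Phi^k(Z)$. Since $\Phi$ commutes with unions and $f(X)\subseteq\Phi(X)$ for every $X$,

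$$\Phi(W)\subseteq W\qquad\text{and}\qquad f^J(W)\subseteq\Phi^J(W)\subseteq Z.$$

Triangulate $K$ into finitely many simplices of diameter at most $\gamma$. Let $P$ be the union of the closed simplices that meet $f(W)$. Then $P$ is a nonempty finite polyhedron, and

$$f(W)\subseteq P\subseteq\Phi(W)\subseteq W.$$

In particular, $f$ maps $P$ into itself.

For $x\in P$ and $s\in[0,1]$, define

$$H(x,s)=f\big((1-s)f^J(x)+so\big).$$

We have $f^J(x)\in Z$, and $Z$ is star-shaped, so $H(x,s)\in f(Z)\subseteq P$. Thus $H$ is a homotopy within $P$ from $f^{J+1}$ to a constant map.

It follows that the maps induced by $f$ on the reduced rational homology groups of $P$ are nilpotent. Their traces vanish, so $f:P\to P$ has Lefschetz number one. Hence it has a fixed point $x\in P$, and $x=f^J(x)\in Z$. $\square$

**Proof of Lemma A.1.** By Lemmas A.2 and A.3, there is a $z\in Z$ with $f(z)=z$, and some path ends with $r(z)$. By (2), $\|U(r(z))-z\|\le\delta$. By (5), $r(z)$ is an $\varepsilon'$-equilibrium. $\square$

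### A.3 Proof of Steps 3 and 4

**Step 3.** Fix an initial state. Among the states that can be reached from it with positive probability, choose a state $h$ with the largest number of attentive players. (Yongacoglu et al., 2024, use a similar maximality argument for unsatisfied players.) Let $S$ be the set of attentive players in $h$, and let $a$ be the latest profile in $h$.

*Claim.* In any state reachable from $h$ whose set of attentive players is $S$, every player outside $S$ repeats her action with probability one.

Suppose instead that some $j\notin S$ changes her action with positive probability. This event depends only on her own belief. Independently of it, all members of $S$ stay attentive with probability $(1-q)^{|S|}>0$. By P4, a state with more than $|S|$ attentive players is then reachable. This contradicts the choice of $h$ and proves the claim.

Suppose $S\neq\emptyset$. The reduced game in which the players outside $S$ are fixed at $a_{-S}$ has a δ-selection. By Lemma A.1, it has a path from $a_S$ to an $\varepsilon'$-equilibrium $b$. Append $T$ repetitions of $b$; the result is still a path.

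The process follows this path with positive probability, with $S$ as its set of attentive players throughout. To see this, suppose it has done so up to some period. By the claim, the players outside $S$ play $a_{-S}$ again. Each $i\in S$ stays attentive with probability $1-q$. Her next action on the path is an $\varepsilon'$-best reply for certain weights on the last three profiles. Since $T\ge3$ and $\varepsilon'<\varepsilon$, this action is acceptable on a nonempty relatively open set of weights. By P2 and P3, she chooses it with positive probability. Independence across players completes the induction.

We thus reach a state in which the attentive players are $S$ and the last $T$ profiles all equal $a^*=(b,a_{-S})$. If $S=\emptyset$, the claim gives such a state directly, with $a^*=a$.

In this state, each player $i$ believes with certainty that her opponents play $a^*_{-i}$. The action $a_i^*$ is acceptable for $i\in S$ by the choice of $b$, and for $i\notin S$ by the claim. So $a^*$ is an ε-equilibrium of $G$. In the next period, all members of $S$ turn routine with probability $q^{|S|}>0$. Everybody then repeats her action, and the resulting state is settled.

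**Step 4.** There are finitely many states, and settled states are absorbing. By Step 3, there are $\kappa\in\mathbb N$ and $\beta>0$ such that, from any state, the process is settled after $\kappa$ periods with probability at least $\beta$. It is therefore unsettled after $k\kappa$ periods with probability at most $(1-\beta)^k$, which tends to zero. $\square$

## Appendix B Proof of Theorem 4.3

In both games, two sides $j\in\{1,2\}$ move around a circle of length 20, and each wants to be one step ahead of the other. We assign to side $j$ a real position $\mu_j(t)$ in period $t$, with $\mu_j(t)=0$ for $t\le0$. We shall show that, for $t\ge1$,

$$\min_{k=1,2}\lfloor\mu_{3-j}(t-k)\rfloor+1\ \le\ \mu_j(t)\ \le\ \max_{k=1,2}\lceil\mu_{3-j}(t-k)\rceil+1. \tag{8}$$

**Lemma B.1** *If (8) holds for both sides and all $1\le t\le\tau$, then $\lceil\mu_j(s)\rceil\le\lfloor\mu_j(t)\rfloor+3$ for all $s,t\le\tau$ with $s\le t+2$.*

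**Proof.** All positions are nonnegative, and the upper bound in (8) also holds for $t\le0$. We first show, by induction on $t$, that

$$\lceil\mu_j(s)\rceil\le\lfloor\mu_j(t)\rfloor+1\qquad\text{for } s\le t\le\tau. \tag{9}$$

This is clear if $s=t$ or $s\le0$. Otherwise, let $s'\in\{s-1,s-2\}$ attain the maximum in (8) for period $s$, and let $t'\in\{t-1,t-2\}$ attain the minimum for period $t$. Then $s'\le s-1\le t-2\le t'$, so

$$\lceil\mu_j(s)\rceil\le\lceil\mu_{3-j}(s')\rceil+1\le\lfloor\mu_{3-j}(t')\rfloor+2\le\lfloor\mu_j(t)\rfloor+1 .$$

Now let $s\le t+2$. Two applications of the upper bound in (8) give $\lceil\mu_j(s)\rceil\le\lceil\mu_j(s'')\rceil+2$ for some $s''\le s-2\le t$. Apply (9) to $s''$ and $t$. $\square$

### B.1 The replica

Both players have action set $\mathbb Z/20\mathbb Z$, with circular distance $d$. Action $b$ earns $-d(b,a+1)^2$ against action $a$. The $k$-fold replica is $(100/k)$-Lipschitz, so for large $k$ it is δ-continuous with $\delta<\varepsilon/3$.

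Consider a belief under which the opposing action is an integer in an interval $[c,c+3]$, with $c\in\mathbb Z$. Let $\mu$ be its mean and $V$ its variance. Represent a reply $b$ by an integer in $[c-7,c+12]$. The two endpoints have expected loss at least 64, whereas $b=c+1$ has expected loss at most 9. Every $b$ other than the endpoints has expected loss $(b-\mu-1)^2+V$. Hence an ε-best reply satisfies $(b-\mu-1)^2\le1/4+\varepsilon<1$, so

$$b\in\{\lfloor\mu\rfloor+1,\ \lceil\mu\rceil+1\}. \tag{10}$$

Let everybody play 0 in all periods $t\le0$. We claim that in each period $t\ge1$, the actions of population $j$ have integer representatives between the two bounds in (8). We define $\mu_j(t)$ as the mean of these representatives, so that (8) follows.

Suppose the claim holds up to period $t\ge0$. The representatives used by one population in periods $t$ and $t-1$ then lie in an interval of length 3. This is immediate for $t\le1$. For $t\ge2$ it follows from Lemma B.1, applied to the other population in periods $t-3$, $t-2$ and $t-1$. Any average of periods $t$ and $t-1$ has its mean between the two corresponding positions. So (10) gives the claim for period $t+1$.

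Suppose the profile in period $t$ were an ε-equilibrium. Apply (10) to the belief concentrated on that period. As the representatives of each population lie in an interval of length 3, we get

$$\mu_2(t)-\mu_1(t)\in(0,2)+20\mathbb Z\quad\text{and}\quad\mu_1(t)-\mu_2(t)\in(0,2)+20\mathbb Z. \tag{11}$$

Adding these gives $0\in(0,4)+20\mathbb Z$, a contradiction.

### B.2 The concave game

Both action sets are the closed unit disc, with Euclidean norm $|\cdot|$. Let $e(\theta)=(\cos(\pi\theta/10),\sin(\pi\theta/10))$. Choose a continuous nondecreasing function $\sigma:\mathbb R\to\mathbb R$ with $\sigma(\theta+1)=\sigma(\theta)+1$ and $\sigma=0$ on $[-1/4,1/4]$. For $x=|x|\,e(\theta)$, put

$$\rho(x)=\min\{1,2|x|\}\,e(\sigma(\theta)+1).$$

This map is well defined and continuous, so the payoffs $u_j(x_1,x_2)=-|x_j-\rho(x_{3-j})|^2$ define a concave game. Take an η-fine grid that contains $e(0)$, with $\eta<\varepsilon/9$. The resulting game is $3\eta$-continuous.

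An ε-best reply on the grid lies within distance $\sqrt{\varepsilon+\eta}\le1/20$ of the expected value of $\rho$. Suppose a belief mixes two actions of norm at least $1/2$, with angles $\theta,\theta'$ such that $\mu=\sigma(\theta)$ and $\mu'=\sigma(\theta')$ satisfy $\mu\le\mu'\le\mu+3$. The expected value of $\rho$ then lies on the chord from $e(\mu+1)$ to $e(\mu'+1)$. Its norm is at least $\cos(3\pi/20)>17/20$.

Since $\arcsin(1/17)<\pi/40$, every ε-best reply has norm above $1/2$ and an angle $\theta''\in[\mu+3/4,\ \mu'+5/4]$. Therefore

$$\lfloor\mu\rfloor+1\le\sigma(\theta'')\le\lceil\mu'\rceil+1. \tag{12}$$

Let both players choose $e(0)$ in all periods $t\le0$. For $t\ge1$, let $\mu_j(t)$ be the value $\sigma(\theta'')$ of player $j$'s reply. By induction, using (12) and Lemma B.1, all actions have norm at least $1/2$, consecutive positions of a player differ by at most 3, and (8) holds. If some profile were an ε-equilibrium, then (12) with $\mu=\mu'$ would give (11), which is impossible. $\square$

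## Appendix C Proofs of Propositions 2.2 and 5.1

For $\eta>0$ and $z\in K$, let $\pi^\eta(z)$ be the mixed profile in which player $i$ chooses $b$ with probability proportional to

$$\max\{0,\ z_i(b)-\max_c z_i(c)+\eta\}.$$

This profile is continuous in $z$, and its support lies in $BR^\eta(z)$.

The first lemma is the purification argument of Kalai (2004) and Azrieli and Shmaya (2013).

**Lemma C.1** *Let $G$ be λ-Lipschitz and let $\delta\ge\lambda\sqrt{(n/2)\ln(2M)}$. Every mixed profile $x$ has a purification, that is, a profile $a$ in its support with $\|U(a)-U(x)\|\le\delta$.*

**Proof.** The case $n=1$ is trivial. Otherwise, draw $a$ from $x$. Each coordinate of $U(a)$ is a function of $n-1$ independent variables, each of which affects it by at most $\lambda$. By the bounded differences inequality (McDiarmid, 1989), it deviates from its mean by more than $\delta$ with probability at most

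$$2\exp\!\left(-\frac{2\delta^2}{(n-1)\lambda^2}\right)<\frac1M .$$

With positive probability, none of the $M$ coordinates does so. $\square$

**Lemma C.2** *Let $r:K\to A$, and let $g:K\to\mathbb R^M$ be continuous. If $r(z)\in BR^{3\eta}(z)$ and $\|U(r(z))-g(z)\|\le\eta$ for all $z\in K$, then the game has a $3\eta$-selection.*

**Proof.** Cover $K$ by finitely many nonempty relatively open sets $O_k$, on each of which $g$ varies by at most $\eta$. Pick $z_k\in O_k$ and a partition of unity $(\psi_k)$ subordinate to the cover. Then $f(z)=\sum_k\psi_k(z)U(r(z_k))$ is continuous and takes values in $K$. For $z\in O_k$ we have $\|U(r(z_k))-U(r(z))\|\le3\eta$. Hence $\|f(z)-U(r(z))\|\le3\eta$. $\square$

**Proof of Proposition 2.2.** Each of the three classes is closed under passing to reduced games, and $n$ and $M$ can only decrease. It therefore suffices to find a selection for the game itself.

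(a) Put $f(z)=U(\pi^\delta(z))$, and let $r(z)$ be a purification of $\pi^\delta(z)$.

(b) Let $\eta=m\lambda$, and identify actions with the unit vectors of $\mathbb R^m$. Write $u_i(b,a_{-i})=F_i(b,\sum_{j\ne i}a_j)$. Each $F_i(b,\cdot)$ is $(\lambda/2)$-Lipschitz in the $\ell_1$ norm and extends to $\mathbb R^m$ with the same constant. By the Shapley–Folkman lemma, every mixed profile $x$ has a profile $a$ in its support with

$$\Big\|\sum_{j\ne i}(a_j-x_j)\Big\|_1\le2m\quad\text{for all } i$$

(Azrieli and Shmaya, 2013, proof of Thm. 6.1). Let $r(z)$ be such a profile for $x=\pi^\eta(z)$. Let $g(z)$ have coordinates $F_i(b,\sum_{j\ne i}\pi_j^\eta(z))$. Lemma C.2 applies.

(c) Let $x_i(z)\in X_i$ be the mean of $\pi_i^\eta(z)$, and let $r_i(z)$ be its rounding. Each $z\in K$ is the expected payoff vector under some distribution on $A$. Against that distribution, $x_i(z)$ earns at least $\max_b z_i(b)-\eta$, by concavity. Rounding costs at most $\eta$, so $r(z)\in BR^{2\eta}(z)$. Let $g(z)$ have coordinates $u_i(b,x_{-i}(z))$. Then $g$ is continuous and $\|U(r(z))-g(z)\|\le\eta$, so Lemma C.2 applies. $\square$

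**Proof of Proposition 5.1.** Let $\delta=\lambda\sqrt{(n/2)\ln(2M)}$, so that $2\delta<\varepsilon$. Choose $\eta>0$ with $\varepsilon':=2\delta+3\eta<\varepsilon$.

In this proof, a path is a sequence in which each player's action, after the first profile, is an $\varepsilon'$-best reply to one of the three preceding profiles. Different players may reply to different profiles. By assumption (ii), attentive players follow such a path with positive probability. By assumption (i), beliefs are point masses after $T$ identical profiles. Steps 3 and 4 therefore apply once we prove Lemma A.1 for these paths in every reduced game. Fix a reduced game and a starting profile.

We apply Lemma A.3 to the polytope $K'$ of mixed profiles and the map $f(x)=\pi^\eta(U(x))$. Choose $\gamma>0$ such that $\|x-y\|\le\gamma$ implies $\|U(x)-U(y)\|\le\eta$, and define $\Phi$ on $K'$ by (3). Say that $a$ tracks $x$ if $\|U(a)-U(x)\|\le\delta+\eta$. Two facts replace (4) and (5):

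- a purification of $x$ tracks every point within $\gamma$ of $x$;
- if $a$ tracks $x$, then by (1) every action in the support of $f(x)$ is an $\varepsilon'$-best reply to $a$.

Take the best-reply cycle as in Step 1, running through it twice if necessary so that $p\ge2$. Let $Y$ be the set of $x\in K'$ for which some path ends with $a,v^{p-1}$, where $a$ tracks $x$. It contains $v^{p-2}$. Let

$$Z=\{(1-s)y+sv^0:y\in\Phi(Y),\ s\in[0,1]\},$$

which is star-shaped with center $v^0$.

Let $z_0=(1-s)y+sv^0$ with $y\in\Phi(\{x\})$ and $x\in Y$. Extend the path for $x$ by a purification $a'$ of $(1-s)f(x)+sv^0$, and then by $v^0$. This is permitted: each $a'_i$ either lies in the support of $f_i(x)$, and so replies to $a$, or equals $v_i^0$, and so replies to $v^{p-1}$. The new path ends with $a',v^0$, and $a'$ tracks $z_0$.

Given points $z_k\in\Phi(\{z_{k-1}\})$, let $c^k$ be a purification of $f(z_{k-1})$. The continuations (6) and (7), stopped at $v^{p-1}$, show that $z_{p-1}$ and $z_p$ belong to $Y$. Hence $\Phi^p(Z)$ and $\Phi^{p+1}(Z)$ are contained in $\Phi(Y)\subseteq Z$.

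By Lemma A.3, $f$ has a fixed point $z\in Z$. Some path ends with $a',v^0$, where $a'$ tracks $z$. Extend it by a purification of $f(z)=z$. This last profile tracks $z$ and lies in the support of $f(z)$, so it is an $\varepsilon'$-equilibrium. $\square$

## References

Azrieli, Y., Shmaya, E., 2013. Lipschitz games. Math. Oper. Res. 38, 350–357. Theorem numbers refer to arXiv:1107.1520.

Basu, K., Weibull, J.W., 1991. Strategy subsets closed under rational behavior. Econ. Letters 36, 141–146.

Block, J.I., Fudenberg, D., Levine, D.K., 2019. Learning dynamics with social comparisons and limited memory. Theoretical Econ. 14, 135–172.

Browder, F.E., 1959. On a generalization of the Schauder fixed point theorem. Duke Math. J. 26, 291–303.

Foster, D.P., Hart, S., 2018. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. Games Econ. Behav. 109, 271–293.

Foster, D.P., Young, H.P., 2003. Learning, hypothesis testing, and Nash equilibrium. Games Econ. Behav. 45, 73–96.

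Foster, D.P., Young, H.P., 2006. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. Theoretical Econ. 1, 341–367.

Hart, S., Mas-Colell, A., 2003. Uncoupled dynamics do not lead to Nash equilibrium. Amer. Econ. Rev. 93, 1830–1836.

Hart, S., Mas-Colell, A., 2006. Stochastic uncoupled dynamics and Nash equilibrium. Games Econ. Behav. 57, 286–303.

Hatcher, A., 2002. Algebraic Topology. Cambridge: Cambridge University Press.

Hurkens, S., 1995. Learning by forgetful players. Games Econ. Behav. 11, 304–329.

Kalai, E., 2004. Large robust games. Econometrica 72, 1631–1665.

Kets, W., Voorneveld, M., 2005. Learning to be prepared. CentER Discussion Paper 2005-117, Tilburg University.

McDiarmid, C., 1989. On the method of bounded differences. In: Surveys in Combinatorics. Cambridge: Cambridge University Press, pp. 148–188.

Shapley, L.S., 1964. Some topics in two-person games. In: Advances in Game Theory. Princeton: Princeton University Press, pp. 1–28.

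Voorneveld, M., 2004. Preparation. Games Econ. Behav. 48, 403–414.

Yongacoglu, B., Arslan, G., Pavel, L., Yüksel, S., 2024. Paths to equilibrium in games. arXiv:2403.18079.

Young, H.P., 1993. The evolution of conventions. Econometrica 61, 57–84.

Young, H.P., 2009. Learning by trial and error. Games Econ. Behav. 65, 626–643.
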